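# Maximal invariance of asymptotically unbiased estimates of a multivariate density

Claude

*Autonomous unpublished manuscript*

## 0. Summary and introduction

No estimate of a density is unbiased for all densities (Rosenblatt [12]). Cacoullos [2], following Parzen [11], showed that kernel estimates on the Euclidean space $E_p$ are asymptotically unbiased, consistent in quadratic mean and asymptotically normal at every continuity point of every density. He closes by observing that his estimates with one bandwidth are invariant under a common change of scale, while his product kernel estimates are invariant under a separate change of scale in each component.

In [2] the bandwidths are constants, to be converted along with the data. Here we ask how much invariance an estimate can have as a function of the observations alone without losing asymptotic unbiasedness. The estimate need not be a kernel estimate, or even nonnegative.

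Let $G$ be any group of invertible measurable transformations of $E_p$ which preserve null sets. Suppose that $G$ contains the translations and the common changes of scale. We prove that the following are equivalent.

(a) Some $G$-invariant estimate has, for each infinitely differentiable density and each point, a finite mean for at least one sample size.

(b) After a linear change of coordinates, $G$ consists of Möbius transformations, that is, compositions of similarities and inversions.

(c) Some $G$-invariant estimate is asymptotically unbiased, consistent in quadratic mean and asymptotically normal at every continuity point of every density.

The estimate in (c) is explicit. With suitable bandwidths it is also uniformly consistent for uniformly continuous densities, and it has the mean square error $O(n^{-4/(p+4)})$ of [2] where the density is twice continuously differentiable.

For $p\ge2$ it follows that translations and separate changes of scale are already too much. Suppose an estimate of the joint density of height and weight is invariant under translations, common changes of scale, and the single conversion of height from inches to centimeters. Then for some smooth density its absolute mean at some point is infinite for every sample size.

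The densities in the negative results may be unbounded, as the pointwise theorems of [2] permit. For affine groups, Section 6 determines exactly how much integrability removes the obstruction: a power of $f$ above the first is enough, and no weaker Orlicz condition is.

Invariant density estimation was studied by Wertz [17]; see also Devroye and Györfi [3]. Skorski [15] showed that unbalanced nonrandom bandwidths can spoil the bias of a kernel estimate with noncompact kernel. Möbius invariant estimation within the Cauchy family is due to McCullagh [10] and Kato and McCullagh [8], and Letac [9] showed that for $p>1$ only Möbius transformations preserve that family. Letac's theorem is the closest precedent we know for the passage from (a) to (b). It concerns one explicit family, whereas here the form of the estimate is unknown.

The argument begins with Theorem 1.1, which converts finiteness of the mean into a pointwise bound. Sections 2 and 3 deduce (b), and Sections 4 and 5 give the construction for (c).

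## 1. Invariant estimates with finite mean

An *estimate* is a sequence of real Borel functions $f_n(x;z)$, $n\ge n_0$, of $x\in E_p$ and $z=(z_1,\dots,z_n)\in E_p^n$, such that $f_n(\cdot\,;z)$ is integrable with integral 1 for almost every $z$. We write $f_n(x)$ when $z$ is a sample $X_1,\dots,X_n$ from a density $f$. Operations such as $z-x$ and $gz$ are applied to each $z_j$. The letters $C,c$ denote positive constants.

A *transformation* is a Borel bijection $g$ between two sets of full measure in $E_p$ such that $g$ and $g^{-1}$ preserve null sets. Transformations which agree almost everywhere are identified. The Jacobian $J=J_g$ is defined by $\operatorname{vol}(gS)=\int_SJ$. The estimate is *invariant* under $g$ if, for each $n$,

$$f_n(gx;gz)\,J(x)=f_n(x;z)\quad\text{for almost all }(x,z).\tag{1.1}$$

Let $G_0$ be the group of maps $x\mapsto rx+t$, $r>0$, and consider a $G_0$-invariant estimate. The function $|f_n(x;z+x)|$ is almost everywhere unchanged by each translation of $x$. By Fubini's theorem there is a Borel function $\varphi_n\ge0$ with

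$$|f_n(x;z)|=\varphi_n(z-x)\quad\text{a.e.}\tag{1.2}$$

For each $r>0$ and almost every $z$ we have

$$\varphi_n(rz)=r^{-p}\varphi_n(z),\qquad 1\le\int\varphi_n(z-x)\,dx<\infty.\tag{1.3}$$

Almost every point $x_0$ has the property that (1.2) holds at $x=x_0$ for all $n$ and almost all $z$. Every point has it if the translation invariance holds identically. At such a point, if the sample is drawn from $f(\cdot-x_0)$,

$$E|f_n(x_0)|=I_n(f):=\int\varphi_n(z)\prod_{j=1}^nf(z_j)\,dz.\tag{1.4}$$

**Theorem 1.1.** *For a $G_0$-invariant estimate, either there are $n$ and $C$ such that*

$$\varphi_n(z)\le C\big(\min_j|z_j|\big)^{-p}\quad\text{a.e.},\tag{1.5}$$

*or there is an infinitely differentiable density $f$, vanishing near the origin, with $I_n(f)=\infty$ for every $n$.*

**Proof.** If some $\varphi_n$ is essentially bounded on some set $\{\min_j|z_j|>k\}$, then (1.5) follows from (1.3) with $r=2^m$, $m=0,\pm1,\dots$.

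Otherwise, for $n_0\le n\le k$, choose in this set a Lebesgue point of $\min(\varphi_n,2e^k)$ at which that function equals $2e^k$. Approximate identities centered at the components of this point give smooth densities $u_{nk1},\dots,u_{nkn}$, supported in $\{|y|>k\}$, with

$$\int\varphi_n(z)\prod_ju_{nkj}(z_j)\,dz\ge e^k.$$

Put $f=c\sum_kk^{-4}\sum_{n_0\le n\le k}\sum_{j\le n}u_{nkj}$, with $c$ chosen to make $f$ a density. The sum is locally finite, so $f$ is smooth, and it vanishes on the unit ball. Finally, $I_n(f)\ge(ck^{-4})^ne^k$ for every $k\ge n$. ∎

## 2. Continuity of the transformations

Fix $n$, and write $\varphi=\varphi_n$ and $\varphi_x(z)=\varphi(z-x)$. Let $G^*$ be the group of all transformations with

$$\varphi_x(z)=J(x)\,\varphi_{gx}(gz)\tag{2.1}$$

for almost all $(x,z)$. It contains every transformation which leaves the estimate invariant.

In this section and the next, functions of $z$ are said to converge if they converge in measure on bounded sets. By passing to almost everywhere convergent subsequences, one sees that composition with a fixed transformation preserves convergence.

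We also use the following fact. Suppose the transformations $g_k$ tend uniformly on each ball to a nonsingular affine map $D$, and that on each ball their Jacobians are eventually bounded below by a positive constant. Then

$$u_k\to u\quad\text{implies}\quad u_k\circ g_k\to u\circ D.\tag{2.2}$$

Indeed, the bound on the Jacobians allows us to replace $u_k$ by $u$ and then, by Lusin's theorem, to replace $u$ by a continuous function. In particular, $\varphi_x$ depends continuously on $x$.

**Lemma 2.1.** *If $b_k,b>0$ and $b_k\varphi_{x_k}\to b\varphi_x$, then $x_k\to x$ and $b_k\to b$.*

**Proof.** We may take $x=0$ and $b=1$. Note first that $\varphi=\beta\varphi_t$ forces $\beta=1$ and $t=0$. For almost every $z$, the function $u(y)=\varphi(z-y)$ then satisfies $u(y)=\beta u(y+t)$ a.e. Integration and (1.3) give $\beta=1$, and a nonzero integrable function has no nonzero period.

Suppose that along a subsequence $|x_k|\to\infty$ and $e_k=x_k/|x_k|\to e$. Put $r_k=1+1/|x_k|$, so that $r_kx_k=x_k+e_k$. By (1.3),

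$$b_k\varphi_{x_k}(z/r_k)=r_k^p\,b_k\varphi_{x_k}(z-e_k).$$

By (2.2) the limit of this identity is $\varphi=\varphi_e$, which is impossible. Thus $(x_k)$ is bounded.

If $x_k\to t$ along a subsequence, then $\varphi_{x_k}\to\varphi_t$. Since neither $\varphi$ nor $\varphi_t$ is zero, each limit point $\beta$ of the corresponding $b_k$ is finite and positive, and $\varphi=\beta\varphi_t$. Hence $t=0$ and $\beta=1$. ∎

**Theorem 2.1.** *Let $g\in G^*$. After a change of $g$ and $J$ on a null set, there are open sets $O,O'$ of full measure such that*

(i) *$g$ is a homeomorphism of $O$ onto $O'$, and $J$ is positive and continuous on $O$;*

(ii) *for every $x\in O$, (2.1) holds for almost all $z$;*

(iii) *$|gx|\to\infty$ when $x\in O$ tends to a point of $E_p\setminus O$.*

**Proof.** The function $\psi_x=\varphi_x\circ g^{-1}$ is nonzero and depends continuously on $x$. Let $O$ be the set of $x$ for which $\psi_x=b\varphi_y$ for some $b>0$ and $y\in E_p$. By Lemma 2.1, the pair $(b,y)$ is unique and is continuous on $O$. By (2.1) and Fubini's theorem, $O$ has full measure and $(b,y)=(J(x),gx)$ a.e. We take this as the new definition of $J$ and $g$ on $O$, which gives (ii).

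Suppose $x_k\in O$, $x_k\to x$ and $gx_k\to y\in E_p$. Then $J(x_k)\varphi_{gx_k}\to\psi_x\ne0$ and $\varphi_{gx_k}\to\varphi_y\ne0$. Hence $\psi_x$ is a positive multiple of $\varphi_y$, and $x\in O$. This proves (iii). It also shows that $O$ is open, since $O$ is dense and $g$ is locally bounded on it.

Let $O'$ be the corresponding set for $g^{-1}$. The relations $\varphi_x\circ g^{-1}=b\varphi_y$ and $\varphi_y\circ g=b^{-1}\varphi_x$ are equivalent. The two continuous maps are therefore inverse to each other, and (i) follows. ∎

The new version of $g$ is injective and agrees with the old one on a set of full measure. It therefore still preserves null sets and has Jacobian $J$. We use this version from now on.

## 3. Determination of the group

Let $M$ be the Möbius group, generated by the similarities of $E_p$ and the inversion $x\mapsto x/|x|^2$. We first show that (1.5) limits the distortion of the members of $G^*$.

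**Lemma 3.1.** *Suppose $\varphi$ satisfies (1.5). There is a constant $N$ such that, for every $g\in G^*$ and every segment $[x,y]\subset O$,*

$$|gx-gy|\le N\,|x-y|\max_{[x,y]}J^{1/p}.\tag{3.1}$$

**Proof.** By (1.3) there is $a>0$ such that the set $V=\{z:\max_j|z_j|<1,\ \varphi(z)\ge a\}$ has positive measure. Put $\kappa=(C/a)^{1/p}$. For $x\in O$ and $r>0$ let

$$S(x,r)=\{w\in O:\ |w-x|<r,\ |gw-gx|\le\kappa rJ(x)^{1/p}\}.$$

For almost every $z\in x+rV$, Theorem 2.1(ii) and (1.5) give

$$ar^{-p}\le\varphi_x(z)\le CJ(x)\big(\min_j|gz_j-gx|\big)^{-p}.$$

So some $z_j$ lies in $S(x,r)$. If $\omega$ is the volume of the unit ball, it follows that

$$r^{np}\operatorname{vol}V\le n(\omega r^p)^{n-1}\operatorname{vol}S(x,r).$$

Thus $\operatorname{vol}S(x,r)\ge\gamma r^p$, where $\gamma>0$ depends only on $\varphi$.

Now let $r=|x-y|>0$, let $\Lambda$ be the maximum in (3.1), and let $m$ be the integer part of $|gx-gy|/(3\kappa\Lambda r)$. By continuity, the segment contains points $x_0,\dots,x_m$ with $|gx_i-gx|=3i\kappa\Lambda r$. The sets $S(x_i,r)$ are disjoint and lie within distance $2r$ of $x$. Hence $(m+1)\gamma\le2^p\omega$, which gives (3.1). ∎

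**Theorem 3.1.** *Let an estimate be invariant under a group $G\supset G_0$. Suppose that for each infinitely differentiable density and each $x$ there is an $n$ with $E|f_n(x)|<\infty$. Then $G\subset A^{-1}MA$ for some nonsingular matrix $A$.*

**Proof.** By (1.4) and Theorem 1.1 we can fix an $n$ for which (1.5) holds. We prove the assertion for the corresponding group $G^*$.

*The derivatives are conformal.* Let $L$ be the group of linear maps in $G^*$. By (3.1), the matrices $B/|\det B|^{1/p}$, $B\in L$, form a bounded group. Averaging over its compact closure gives an invariant inner product. (This is the simplest case of a principle familiar for quasiconformal groups; see Tukia [16].) A linear change of coordinates preserves our hypotheses, so we may assume that $L$ consists of multiples of orthogonal matrices. We must show that $G^*\subset M$.

Let $g\in G^*$. By Lemma 3.1 it is locally Lipschitz on $O$. At almost every $x\in O$ it therefore has a derivative $D$, with $|\det D|=J(x)$. As $r\to0$, the maps

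$$g_r(y)=\frac{g(x+ry)-gx}{r}$$

tend to $D$, and their Jacobians $J(x+ry)$ tend to $J(x)$, uniformly on balls. Theorem 2.1(ii) and (1.3) give $\varphi(z)=J(x)\varphi(g_rz)$ a.e. By (2.2), $\varphi(z)=|\det D|\,\varphi(Dz)$ a.e., that is, $D\in L$.

Let $W$ be a component of $O$. Since $g$ is a homeomorphism, $\det D$ has one sign on $W$. The boundary of $W$ lies outside $O$, so $|g|\to\infty$ at each boundary point.

*The case $p\ge3$.* We use Liouville's theorem in the form due to Gehring and Reshetnyak ([7], Chapter 5). It says that a nonconstant $W^{1,p}_{\rm loc}$ map of a domain in $E_p$, whose derivative is a.e. a multiple of an orthogonal matrix and whose Jacobian determinant does not change sign, is a Möbius transformation. Thus $g$ agrees on $W$ with a member of $M$. Only the pole of that transformation can be a boundary point of $W$. Hence $W$ omits at most one point, and $g\in M$.

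*The case $p=2$.* By Weyl's lemma, $g$ or its conjugate is holomorphic on $W$; say $g$ is. Assigning the value $\infty$ off $W$ gives a continuous map from the plane to the Riemann sphere. Radó's theorem ([14], Chapter 12) says that a continuous function which is holomorphic off its zero set is holomorphic. Applied locally to $1/g$, it shows that the extended map is meromorphic. This map is open and takes each finite value at most once, so it is injective. An injective meromorphic function on the plane is linear fractional.

*The case $p=1$.* Here conformality says nothing, and we use (1.5) again. If $g$ decreases on $W$, then $D<0$ and the reflection $y\mapsto-y$ belongs to $L$. We may therefore suppose that $g'=J$ on $W$. For $\alpha,\beta>0$ put

$$\sigma(\alpha,\beta)=\operatorname{ess\,sup}\{\varphi(z):\ z_j\notin[-1/\alpha,1/\beta]\text{ for all }j\}.$$

This function is finite by (1.5), nondecreasing in each variable, homogeneous of degree one and not identically zero. Hence it is positive and locally Lipschitz.

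Let $u<x<v$ in $W$. Up to null sets, $g$ maps the complement of $[u,v]$ onto that of $[gu,gv]$. Taking essential suprema in (2.1), we find

$$\sigma\Big(\frac1{x-u},\frac1{v-x}\Big)=g'(x)\,\sigma\Big(\frac1{gx-gu},\frac1{gv-gx}\Big).\tag{3.2}$$

In particular, $g'$ is locally Lipschitz.

If $g$ is not affine on $W$, there is a point where $g''$ exists and is not zero. After composing with members of $G_0$, we may assume that this point is $0$, with $g(0)=0$ and $g'(0)=1$. Then $1/g(y)=1/y-q+o(1)$ as $y\to0$, where $q\ne0$. Taking $x=0$, $u=-\varepsilon/\alpha$ and $v=\varepsilon/\beta$ in (3.2) gives

$$\sigma(\alpha,\beta)=\sigma\big(\alpha+\varepsilon q+o(\varepsilon),\ \beta-\varepsilon q+o(\varepsilon)\big),\qquad\varepsilon\downarrow0.$$

The one-sided derivative of $\sigma$ in the direction $(q,-q)$ thus vanishes everywhere, and so $\sigma=c(\alpha+\beta)$. Integrating (3.2) in $x$ now shows that $(gx-gu)/(gv-gx)$ is a constant multiple of $(x-u)/(v-x)$. Thus every member of $G^*$ is linear fractional on each component of its set $O$.

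A finite endpoint of a component must be a pole. Hence either $O=E_1$ and $g$ is affine, or $O$ omits exactly one point. In the second case the images of the two half-lines are disjoint and together have full measure. After translations we then have $g(x)=\beta_+/x$ for $x>0$ and $g(x)=\beta_-/x$ for $x<0$.

The member $x\mapsto g^{-1}(gx+1)$ of $G^*$ equals $x/(1+x/\beta_\pm)$ for small $x$ of the corresponding sign. It is bounded near $0$, so by Theorem 2.1(iii) the origin belongs to its set $O$. It is therefore a single linear fractional map near $0$. This forces $\beta_+=\beta_-$, and $g\in M$. ∎

## 4. A family of Möbius invariant estimates

We now show that the whole of $M$ is attainable. The sample is projected onto a sphere so that its center of gravity is the center of the sphere. A spherical kernel estimate (Hall, Watson and Cabrera [6]) is formed there and carried back.

For $\theta=(a,b)$, with $a\in E_p$ and $b>0$, put

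$$\lambda_\theta(x)=\frac{2b}{b^2+|x-a|^2},\qquad s_\theta(x)=\big(\lambda_\theta(x)(x-a),\ 1-b\lambda_\theta(x)\big).$$

The map $s_\theta$ is a stereographic projection into the unit sphere of $E_{p+1}$. Its Jacobian is $\lambda_\theta^p$, and

$$|s_\theta(x)-s_\theta(y)|^2=\lambda_\theta(x)\lambda_\theta(y)|x-y|^2.\tag{4.1}$$

If a probability measure $P$ has no atom of mass $1/2$ or more, there is exactly one $\theta$ with $\int s_\theta\,dP=0$. This is the conformal barycenter of Douady and Earle [5]; see also [1], Section 4. Denote it by $\theta_f$ for the distribution $P$ with density $f$, and by $\theta_n$ for the empirical distribution $P_n$, $n\ge3$.

Let $k\ge0$ be infinitely differentiable, with $k(u)=0$ for $u\ge1$, and such that $K(y)=k(|y|^2)$ is a density. Let the constants $h=h(n)\in(0,1]$ satisfy

$$h\to0,\qquad nh^p\to\infty.\tag{4.2}$$

For a unit vector $e$, the integral of $k(|s-e|^2/h^2)$ over the sphere is $h^pv(h)$, where

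$$v(h)=\int K(y)\big(1-h^2|y|^2/4\big)^{p/2-1}dy=1+O(h^2).$$

Define

$$f_n^\theta(x)=\frac{\lambda_\theta(x)^p}{nh^pv(h)}\sum_{j=1}^nk\Big(\frac{|s_\theta(x)-s_\theta(X_j)|^2}{h^2}\Big),\qquad f_n=f_n^{\theta_n}.\tag{4.3}$$

**Theorem 4.1.** *The estimate $f_n$ in (4.3) is a probability density and is invariant under $M$.*

**Proof.** The first assertion follows from the substitution $s=s_\theta(x)$.

Let $g\in M$ and $\theta=\theta_n$. Rotate the sphere so that $s_\theta\circ g^{-1}$ sends $\infty$ to the north pole. The resulting map is $s_{(0,1)}$ composed with a similarity. Absorbing the orthogonal part of this similarity, we get $s_{\theta'}\circ g=Us_\theta$ for some $\theta'$ and some orthogonal matrix $U$.

By uniqueness, $\theta'$ is the barycenter of $gX_1,\dots,gX_n$. The distances in (4.3) are unchanged, and $\lambda_{\theta'}(gx)^pJ(x)=\lambda_\theta(x)^p$. This is (1.1). ∎

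Let $\Delta_n$ be the supremum of $|P_n-P|$ over the sets $\{y:\alpha|y|^2+\beta\cdot y+\gamma>0\}$. These include the inverse images of open spherical caps under every $s_\theta$, and they form a Vapnik–Chervonenkis class. Hence ([4], Chapters 2–4) $E\Delta_n^2=O(1/n)$, and $\Pr(\Delta_n\ge\delta)$ is exponentially small in $n$ for each $\delta>0$.

Root-$n$ consistency of the barycenter is known [1]. We need it in the following form, together with a moment bound which covers the exceptional samples.

**Lemma 4.1.** (i) *For every density $f$ there is a constant $C$ with $\min(1,|\theta_n-\theta_f|)\le C\Delta_n$.*

(ii) *If $f$ is bounded near $x$, then $E\lambda_{\theta_n}(x)^{4p}=O(1)$ as $n\to\infty$.*

**Proof.** (i) Put $m(\theta)=\int s_\theta f$. Write $s=s_\theta$, and let $e_i$ be the coordinate vectors of $E_{p+1}$. Differentiation gives

$$-b\,\partial_{a_i}s=e_i-s_is-s_{p+1}e_i+s_ie_{p+1},\qquad -b\,\partial_bs=e_{p+1}-s_{p+1}s.$$

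The derivative of $m$ at $\theta_f$ is therefore $-b^{-1}(I-\int ss^{T}f)$. It is nonsingular, since $\int ss^Tf$ is positive definite with trace 1.

If $\theta$ leaves every compact subset of the half-space, then along a subsequence $\lambda_\theta\to0$ a.e. By (4.1),

$$2-2|m(\theta)|^2=\iint|s_\theta(x)-s_\theta(y)|^2f(x)f(y)\,dx\,dy\to0.$$

As $\theta_f$ is the only zero of $m$, it follows that $|m(\theta)|\ge c\min(1,|\theta-\theta_f|)$ for all $\theta$.

On the other hand, $m(\theta_n)=\int s_{\theta_n}\,d(P-P_n)$. Integrating over level sets shows that each coordinate of this vector is at most $2\Delta_n$ in absolute value. This proves (i).

(ii) Let $R_n$ be the $\lceil n/4\rceil$-th smallest of the distances $|X_j-x|$, and take $\theta=\theta_n$. If $y$ and $y'$ are at distance at least $R_n$ from $x$, then by (4.1)

$$|s(y)-s(y')|=\frac{|s(x)-s(y)|\,|s(x)-s(y')|\,|y-y'|}{\lambda_\theta(x)\,|x-y|\,|x-y'|}\le\frac8{\lambda_\theta(x)R_n}.$$

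Suppose $\lambda_\theta(x)R_n>16$. Then at least $3n/4$ of the unit vectors $s(X_j)$ lie within $1/2$ of one of them, and so have inner product at least $7/8$ with it. This contradicts $\sum_js(X_j)=0$. Thus $\lambda_{\theta_n}(x)\le16/R_n$.

For all sufficiently small $r$ and all $n\ge20$,

$$\Pr(R_n\le r)\le2^n(Cr^p)^{n/4}\le(16Cr^p)^5.$$

Hence $ER_n^{-4p}$ is bounded for $n\ge20$. ∎

## 5. Consistency, mean square error and asymptotic normality

The next lemma handles the dependence of $\theta_n$ on the sample. It will be used again in Section 6.

**Lemma 5.1.** *Let $f$ be bounded near $x$, let $h\to0$, and let $\theta$ range over an open subset of $E_d$. Suppose that*

$$f_n^\theta(x)=\frac1{nh^p}\sum_jW_h\Big(\theta,\frac{X_j-x}h\Big).$$

*Assume that, for $\theta$ in any compact set and all small $h$, the function $W_h$ vanishes outside a fixed bounded set of $t$, and that $W_h$ and each of its $\theta$-derivatives of every order are bounded uniformly in $h,\theta,t$. Put $Z_n(\theta)=(nh^p)^{1/2}[f_n^\theta(x)-Ef_n^\theta(x)]$. Then for every compact $\Theta$,*

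$$E\sup_\Theta\big(Z_n^2+|\nabla Z_n|^2\big)=O(1).$$

**Proof.** Each derivative of $Z_n$, including $Z_n$ itself, has mean zero and variance at most $Ch^{-p}\Pr(|X_1-x|\le Ch)=O(1)$, uniformly on compact sets. Cover $\Theta$ by finitely many closed cubes contained in the open set. On each cube, Sobolev's inequality bounds the supremum by a constant times the sum of the integrals of the squared derivatives of order at most $d+1$. Now take expectations. ∎

For (4.3) we have

$$W_h(\theta,t)=v(h)^{-1}\lambda_\theta(x)^p\,k\big(\lambda_\theta(x)\lambda_\theta(x+ht)|t|^2\big).\tag{5.1}$$

On compact sets of $\theta$ and $x$ we have $\lambda_\theta(x)\lambda_\theta(x+ht)\ge c/(1+h^2|t|^2)$. Hence for small $h$ the support in $t$ lies in a fixed ball $|t|\le R$, and Lemma 5.1 applies.

Moreover, $Ef_n^\theta(x)=H(h)/v(h)$, where

$$H(h)=\lambda_\theta(x)^p\int_{|t|\le R}k\big(\lambda_\theta(x)\lambda_\theta(x+ht)|t|^2\big)f(x+ht)\,dt.$$

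The function $H$ is even, and $H(0)=f(x)$. Consequently, uniformly on compact sets of $\theta$,

$$Ef_n^\theta(x)-f(x)=\begin{cases}o(1)&\text{if $f$ is continuous at }x,\\ O(h^2)&\text{if $f$ is of class $C^2$ near }x.\end{cases}\tag{5.2}$$

**Theorem 5.1.** *Let $f_n$ be given by (4.3), let (4.2) hold, and let $f$ be any density.*

(i) *At every continuity point $x$ of $f$, we have $Ef_n(x)\to f(x)$, $E[f_n(x)-f(x)]^2\to0$, and*

$$nh^p\operatorname{Var}f_n(x)\to\tau^2(x):=f(x)\,\lambda_{\theta_f}(x)^p\int K^2.$$

(ii) *At finitely many distinct continuity points, the variables $(nh^p)^{1/2}[f_n(x)-Ef_n(x)]$ converge jointly in distribution to independent centered normal variables with variances $\tau^2(x)$.*

(iii) *If $f$ is of class $C^2$ near $x$, then*

$$E[f_n(x)-f(x)]^2=O\big((nh^p)^{-1}+h^4\big).$$

*For $h=n^{-1/(p+4)}$ this is $O(n^{-4/(p+4)})$.*

**Proof.** We first show that at a continuity point

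$$nh^p\,E[f_n(x)-f_n^{\theta_f}(x)]^2\to0.\tag{5.3}$$

Fix a closed ball $\Theta$ about $\theta_f$, contained in the half-space and of radius less than 1. Let $\delta$ be smaller than its radius. By (5.1), $Ef_n^\theta(x)$ is Lipschitz on $\Theta$, uniformly for large $n$. On the event $|\theta_n-\theta_f|\le\delta$, Lemma 4.1(i) therefore gives

$$(nh^p)^{1/2}|f_n(x)-f_n^{\theta_f}(x)|\le\delta\sup_\Theta|\nabla Z_n|+C(nh^p)^{1/2}\Delta_n.$$

By Lemma 5.1, the second moment of the right side is $O(\delta^2+h^p)$.

The complementary event has exponentially small probability. On it, both estimates are at most $Ch^{-p}(1+\lambda_{\theta_n}(x)^p)$. By Schwarz's inequality and Lemma 4.1(ii), its contribution to (5.3) is $O(nh^{-p}e^{-cn})$, which tends to zero by (4.2). Letting $n\to\infty$ and then $\delta\to0$ proves (5.3).

It remains to prove the assertions for $f_n^{\theta_f}$, which is an average of independent variables. Write $\lambda=\lambda_{\theta_f}(x)$. Since $W_h(\theta_f,t)\to\lambda^pK(\lambda t)$ boundedly and with bounded support, $\operatorname{Var}Z_n(\theta_f)\to\tau^2(x)$. Together with (5.2), this gives (i) and (iii).

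For two distinct points the kernels eventually have disjoint supports, so the covariance of the corresponding variables $Z_n(\theta_f)$ is $O(h^p)$. The independent summands of $Z_n(\theta_f)$ are uniformly $O((nh^p)^{-1/2})$. Lindeberg's theorem, applied to linear combinations, gives (ii). ∎

**Theorem 5.2.** *If $f$ is uniformly continuous, $h\to0$ and $nh^{2p}\to\infty$, then the estimate (4.3) satisfies $\sup_x|f_n(x)-f(x)|\to0$ in probability.*

**Proof.** By Lemma 4.1(i), it is enough to treat $f_n^\theta$ uniformly for $\theta$ in the ball $\Theta$ above. The formula $k(u)=-\int_u^\infty k'(w)\,dw$ represents the kernel as an integral of indicators of caps. Hence

$$\sup_{x,\theta}|f_n^\theta(x)-Ef_n^\theta(x)|\le Ch^{-p}\Delta_n,$$

which tends to zero in probability.

The convergence in (5.2) is uniform on bounded sets of $x$, and $f$ vanishes at infinity. It remains to show that $Ef_n^\theta(x)$ is uniformly small when $|x|$ is large and $h$ is small.

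The distance from $s_\theta(x)$ to the north pole is $d(x)=(2b\lambda_\theta(x))^{1/2}$. If $d(x)\le2h$, then $f_n^\theta(x)\le Ch^p$.

Suppose $d(x)>2h$. Then $Ef_n^\theta(x)$ is a weighted average of $[\lambda_\theta(x)/\lambda_\theta(y)]^pf(y)$ over points $y$ with $|s_\theta(x)-s_\theta(y)|\le h$. For these points $1/2\le d(y)/d(x)\le3/2$. Thus the factor in brackets is at most 4, and $|y|\to\infty$ uniformly as $|x|\to\infty$. This completes the proof. ∎

**Corollary 5.1.** *For every group $G\supset G_0$ of transformations, the statements* (a), (b) *and* (c) *of Section 0 are equivalent.*

**Proof.** Clearly (c) implies (a), and (a) implies (b) by Theorem 3.1. If $G\subset A^{-1}MA$, the estimate $|\det A|\,f_n(Ax;Az)$ formed from (4.3) satisfies (c), by Theorems 4.1 and 5.1. ∎

**Remark.** If $A^{-1}MA$ contains $M$, then $A$ is a multiple of an orthogonal matrix and the two groups coincide. Thus $M$ is exactly the invariance group of (4.3). No estimate which is asymptotically unbiased at all continuity points of all densities is invariant under a group properly containing $M$.

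## 6. Case of affine groups

Let $p\ge2$, and let $G\supset G_0$ be a group of affine maps which does not satisfy (b). The main example is the group generated by the translations and the separate changes of scale considered in Section 6 of [2].

One may try to keep this invariance by restricting the densities. For a nondecreasing function $\Phi:[0,\infty)\to[1,\infty)$, let $\mathcal F_\Phi$ be the class of densities with $\int f\,\Phi(f)<\infty$.

**Theorem 6.1.** *Suppose that $\liminf_{t\to\infty}\log\Phi(t)/\log t=0$. There is an infinitely differentiable $f\in\mathcal F_\Phi$, vanishing near the origin and depending only on $G$ and $\Phi$, such that $I_n(f)=\infty$ for every $G$-invariant estimate and every $n$.*

**Proof.** The linear maps in $G$ with determinant $\pm1$ form an unbounded group. Otherwise they would preserve an inner product, and (b) would hold. Choose such maps $A_i$ with $\|A_i\|\to\infty$ and $A_i/\|A_i\|\to A\ne0$.

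The compact sets

$$D_k=\{y:|y|\le k,\ |Ay|\ge1/k\}$$

increase to a set of full measure. For fixed $k$, we have $\min_{D_k}|A_iy|\to\infty$ as $i\to\infty$. Take smooth functions $0\le\chi_k\le1$, equal to 1 on $D_k$ and supported in $D_{k+1}$.

Choose $t_k\ge e^k$ with $\Phi(t_k)\le t_k^{1/k}$, and put $B_k=t_k^{-1/p}A_{i(k)}\in G$. Take the indices $i(k)$ successively so large that the sets $B_kD_{k+1}$ are disjoint and lie in $\{|y|>k+2\}$. Define

$$f(y)=u(y)+\sum_{k\ge1}w_kt_k\,\chi_k(B_k^{-1}y),\qquad w_k=\varepsilon k^{-p-2}t_k^{-1/k}.$$

The $k$-th term has integral at most $Cw_kk^p$. We fix $\varepsilon\le1$ so small that the series has integral less than 1. We then choose a smooth $u\ge0$, supported in $\{1\le|y|\le2\}$, which makes $f$ a density.

The series is locally finite, so $f$ is smooth. Also

$$\int f\,\Phi(f)\le C+C\sum_kw_kk^p\Phi(t_k)<\infty.$$

For any $G$-invariant estimate, $\varphi_n(B_kz)=t_k\varphi_n(z)$ a.e. Keeping only the $k$-th term of $f$ and changing variables, we obtain

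$$I_n(f)\ge w_k^n\,t_k\int_{D_k^n}\varphi_n=\varepsilon^nk^{-n(p+2)}\,t_k^{1-n/k}\int_{D_k^n}\varphi_n.$$

The last integral is nondecreasing in $k$ and eventually positive. The factor before it tends to infinity. ∎

For the converse we use a variant of Rousseeuw's minimum volume ellipsoid [13]. Let $n>2p+2$. An ordered set of distinct indices $i_0,\dots,i_p$ determines a matrix $B$ with columns $X_{i_l}-X_{i_0}$, $1\le l\le p$, and a parallelepiped $X_{i_0}+B[-1,1]^p$. Almost surely all these matrices are nonsingular.

By Cramér's rule for linear equations, any set of at least $p+1$ observations lies in the parallelepiped formed from those of its members which maximize $|\det B|$. So some of the parallelepipeds contain at least $n/2$ observations. Among these choose one of least volume, breaking ties by the order of the indices, and call its matrix $B_n$.

Let $K$ be an even, infinitely differentiable density with compact support; it may be a product kernel. Put

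$$f_n^*(x)=\frac1{nh^p|\det B_n|}\sum_{j=1}^nK\Big(\frac{B_n^{-1}(x-X_j)}h\Big).\tag{6.1}$$

**Theorem 6.2.** *The estimate (6.1) is invariant under all nonsingular affine maps. Suppose that (4.2) holds and that $\int f^q<\infty$ for some $q>1$. Then $E[f_n^*(x)-f(x)]^2\to0$ at every continuity point $x$. If $f$ is also of class $C^2$ near $x$, this error is $O((nh^p)^{-1}+h^4)$.*

**Proof.** An affine map with linear part $A$ does not change the selected indices, and it replaces $B_n$ by $AB_n$. This gives the invariance.

Let $\mu_n$ be the probability content of the selected parallelepiped. Conditioning in turn on each possible set of $p+1$ defining observations, we find for $0<\delta\le1/16$ that

$$\Pr(\mu_n\le\delta)\le n^{p+1}2^n\delta^{n/2-p-1}=(16n)^{p+1}2^{-n}(16\delta)^{n/2-p-1}.\tag{6.2}$$

Thus every negative moment of $\mu_n$ is $O(1)$ as $n\to\infty$. Hölder's inequality gives $\mu_n\le\|f\|_q(2^p|\det B_n|)^{1-1/q}$, and hence

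$$E|\det B_n|^{-4}=O(1).\tag{6.3}$$

Fix a ball of probability content at least $3/4$. By (6.2) and Hoeffding's inequality, outside an event of exponentially small probability we have $\mu_n>1/16$ and the ball contains at least $n/2$ observations.

The second condition bounds $|\det B_n|$ above, since the observations in the ball supply a competing parallelepiped. The first bounds the least singular value of $B_n$ below, since all sufficiently thin slabs have probability content less than $1/16$. So, outside the exceptional event, $B_n$ lies in a fixed compact set $\Theta$ of nonsingular matrices.

Apply Lemma 5.1 on $\Theta$ with $W_h(B,t)=K(B^{-1}t)/|\det B|$. On the exceptional event use the bound $f_n^*(x)\le Ch^{-p}|\det B_n|^{-1}$, Schwarz's inequality and (6.3). The result is

$$E[f_n^*(x)-f(x)]^2\le\frac C{nh^p}+2\sup_{B\in\Theta}\Big[\int K(t)f(x-hBt)\,dt-f(x)\Big]^2+Ch^{-2p}e^{-cn}.$$

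The last term is $o(1/(nh^p))$. The middle term tends to zero at a continuity point. Since $K$ is even, it is $O(h^4)$ when $f$ is of class $C^2$ near $x$. ∎

**Corollary 6.1.** *For $G$ as in this section, there is a $G$-invariant estimate which is asymptotically unbiased at every continuity point of every $f\in\mathcal F_\Phi$ if and only if*

$$\liminf_{t\to\infty}\frac{\log\Phi(t)}{\log t}>0.$$

**Proof.** Necessity follows from Theorem 6.1 and (1.4), since $\mathcal F_\Phi$ is closed under translation. If the condition holds, then $\mathcal F_\Phi\subset L^q$ for some $q>1$, and Theorem 6.2 applies. ∎
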